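# The Exact Price of Ironing Without Concavification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tokarski's truncation algorithm solves screening problems with concave virtual values and a piecewise monotonic relaxed solution. I find its exact worst case when virtual values are only continuous and quasi-concave, measuring losses from the value of the relaxed problem. Suppose slopes nearer the peak exceed those farther from it by a factor of at most $\alpha$ below the peak and $\beta$ above it. The algorithm then loses at most $c(\alpha)/c(1/\beta)$ times the optimal loss, where $c(t)>0$ solves $(c-1)e^c=t-1$. I construct examples showing that no smaller factor is valid. Unless $\alpha=\beta=1$, every type-by-type concavification that leaves concave functions unchanged has a strictly larger worst case. With no bound on slopes and an interval of allocations, the algorithm's worst-case factor is the number of monotonic pieces, while the best deterministic one-pass truncation rule has factor exactly 2.

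## 1 Introduction

This note asks how far ironing by truncation can be pushed beyond concavity. Tokarski (2024) shows that a screening problem with quasi-concave virtual values is solved by some truncation of its relaxed solution. He also gives an algorithm that selects the truncation in one pass through the types, but proves it correct only for concave virtual values. I determine what the algorithm loses in between. Throughout, I maintain his assumption that the relaxed solution is piecewise monotonic, and I take virtual values to be continuous in the allocation.

I measure non-concavity by two numbers, $\alpha$ and $\beta$, which bound how much a virtual value can steepen toward its peak from below and from above. The loss of an allocation rule is its shortfall from the value of the relaxed problem. Theorem 1 gives the exact worst-case ratio of the algorithm's loss to the optimal loss. The ratio exceeds one whenever $(\alpha,\beta)\neq(1,1)$, but it is bounded however often the relaxed solution changes direction. It is also asymmetric, growing like $\ln\alpha$ and like $\sqrt\beta$.

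The obvious alternative is to replace each type's virtual value by a function that is concave in the allocation, and to solve the resulting problem exactly. Theorem 2 says that this is worse. Any such replacement that leaves concave functions unchanged has a worst-case ratio of at least $\sqrt{\alpha\beta}$, which exceeds that of the algorithm outside the concave case. Theorem 3 drops the bounds on slopes and takes allocations from an interval. The algorithm's ratio then equals the number of monotonic pieces. A different choice of truncation levels achieves 2, and no deterministic one-pass choice does better.

Ironing goes back to Myerson (1981). Toikka (2011) extends it to concave objectives, and his supplement shows by example that his method can fail without concavity. Augias (2026) proves that Toikka's method remains exact under an interval-dominance condition strictly between concavity and quasi-concavity. That condition can fail arbitrarily close to a concave problem,[^1] and I know of no earlier bound on what truncation loses there. Discretized problems can be solved without any shape restriction, by dynamic programming or as in Bach (2018). My lower bounds therefore concern the ironing methods I describe, and are not statements of computational hardness.

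[^1]: Take uniform types and $x\in[0,1]$, with virtual value $x+\varepsilon x^2/2$ for $\theta<1/2$ and $-x$ otherwise. The marginal virtual value at $x=0$ has a non-positive integral over every upper interval of types, while at $x=1$ its integral over all types is positive. Augias's condition excludes this. Theorem 1 applies with $(\alpha,\beta)=(1+\varepsilon,1)$.

## 2 Problem

Allocations lie in a compact set $\mathcal X\subset\mathbb R$ with smallest element $l$ and largest element $h$. Among non-decreasing rules $x:[0,1]\to\mathcal X$, the planner seeks one with the highest value of
$$F[x]=\int_0^1J(x(\theta),\theta)\,d\theta .$$

**Assumption 1.** *The virtual value $J$ is bounded, measurable in $\theta$, and continuous and quasi-concave in $x$.*

**Assumption 2.** *There are a pointwise maximizer $x_R$ of $J$ and points $0=\theta_1<\dots<\theta_{N+1}=1$ such that $x_R$ is monotonic on each piece $I_n=[\theta_n,\theta_{n+1})$.*

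I call a piece increasing or decreasing according to the direction of $x_R$. A constant piece may carry either label. The **loss** of a rule is $L[x]=F[x_R]-F[x]$, and $L^*$ is the smallest loss of a non-decreasing rule.

Given a rule $r$ on $[0,\theta_n)$ and a level $v\in\mathcal X$, define a rule on $[0,\theta_{n+1})$ by
$$
T_n[r,v](\theta)=\begin{cases}
\min\{v,r(\theta)\}&\text{if }\theta<\theta_n,\\
v&\text{if }\theta\in I_n\text{ and }I_n\text{ is decreasing},\\
\max\{v,x_R(\theta)\}&\text{if }\theta\in I_n\text{ and }I_n\text{ is increasing}.
\end{cases}
$$
Levels $v_1,\dots,v_N$ generate rules $r_n=T_n[r_{n-1},v_n]$, starting from the empty rule $r_0$. The output is $r_N$, with type 1 receiving $h$. Up to finitely many types, Tokarski's algorithm is the following.

**Algorithm 1.** *For $n=1,\dots,N$, choose $v_n$ to maximize $\int_0^{\theta_{n+1}}J(T_n[r_{n-1},v](\theta),\theta)\,d\theta$ over $v\in\mathcal X$.*

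It helps to split each type's loss into a *shortfall* and an *excess*:
$$
\begin{aligned}
\Delta^-(x,\theta)&=J(x_R(\theta),\theta)-J(\min\{x,x_R(\theta)\},\theta),\\
\Delta^+(x,\theta)&=J(x_R(\theta),\theta)-J(\max\{x,x_R(\theta)\},\theta).
\end{aligned}
$$
Let $\Theta_n$ contain $I_n$ if that piece is decreasing, and $I_{n-1}$ if that piece exists and is increasing. Put
$$A_n(v)=\int_{\Theta_n}\Delta^-(v,\theta)\,d\theta,\qquad B_n(v)=\int_{I_n}\Delta^+(v,\theta)\,d\theta .$$
Both functions are continuous. The first is non-increasing with $A_n(h)=0$, and the second is non-decreasing with $B_n(l)=0$. The next lemma restates Tokarski's structure theorem in these terms.

**Lemma 1.** *Let $u_j^n=\min\{v_j,\dots,v_n\}$. The rule $r_n$ is non-decreasing, with total shortfall $\sum_{j\le n}A_j(u_j^n)$ and total excess $\sum_{j\le n}B_j(u_j^n)$. Moreover,*
$$L^*=\min_{w_1\le\dots\le w_N}\ \sum_{n=1}^N\big[A_n(w_n)+B_n(w_n)\big].\tag{1}$$

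*Proof.* Set $u_{n+1}^n=h$. On a decreasing piece $I_j$, the rule $r_n$ equals $u_j^n$. On an increasing piece, it is the projection of $x_R$ onto $[u_j^n,u_{j+1}^n]$. This gives the first claim. Taking $v=w$ gives "$\le$" in (1).

Conversely, fix a non-decreasing rule $x$ and set $w_{N+1}=h$. Let $w_n=x(\theta_n)$ if $I_n$ is increasing. Otherwise, let $w_n$ be the larger of $x(\theta_n)$ and $\sup_{I_n}\min\{x,x_R\}$. Then $x(\theta_n)\le w_n\le x(\theta_{n+1})$, so $w$ is non-decreasing.

For $\theta,\theta'$ in a decreasing piece, $\min\{x(\theta'),x_R(\theta')\}\le\max\{x(\theta),x_R(\theta)\}$. Hence $w_n$ lies between $x(\theta)$ and $x_R(\theta)$, and type $\theta$ loses at least $\Delta^-(w_n,\theta)+\Delta^+(w_n,\theta)$. On an increasing piece, $w_n\le x(\theta)\le w_{n+1}$, so type $\theta$ loses at least $\Delta^-(w_{n+1},\theta)+\Delta^+(w_n,\theta)$. Integrating gives "$\ge$". ∎

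Define $C_0=0$ and
$$U_n=C_{n-1}+A_n+B_n,\qquad C_n(y)=U_n(\min\{y,v_n\}).\tag{2}$$
By Lemma 1, $U_n(v)$ is the loss of $T_n[r_{n-1},v]$ on the first $n$ pieces. Algorithm 1 thus chooses $v_n$ to minimize $U_n$. Under this choice, $C_n(h)=\min C_n$ is the loss of $r_n$.

## 3 Worst case of the algorithm

Write $s_\theta[a,b]=|J(b,\theta)-J(a,\theta)|/(b-a)$ for the absolute slope of a chord, and fix $\alpha,\beta\ge1$.

**Definition 1.** *The virtual value is **$(\alpha,\beta)$-concave** if, for every $\theta$ and all $a<b\le a'<b'$ in $\mathcal X$,*
$$
\begin{aligned}
s_\theta[a',b']&\le\alpha\,s_\theta[a,b]&&\text{whenever }b'\le x_R(\theta),\\
s_\theta[a,b]&\le\beta\,s_\theta[a',b']&&\text{whenever }a\ge x_R(\theta).
\end{aligned}
$$

Concavity is the case $\alpha=\beta=1$. For $t>0$, let $c(t)$ be the unique positive solution of
$$(c-1)e^c=t-1.\tag{3}$$
The function $c$ is increasing and $c(1)=1$. I write
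$$\bar c=c(\alpha)\ge1,\qquad \underline c=c(1/\beta)\le1,\qquad \rho(\alpha,\beta)=\bar c/\underline c .$$

**Theorem 1.**

1. *If Assumptions 1 and 2 hold and $J$ is $(\alpha,\beta)$-concave, then every output of Algorithm 1 satisfies $L[r_N]\le\rho(\alpha,\beta)L^*$.*
2. *For every $R<\rho(\alpha,\beta)$, there is such a problem with $\mathcal X=[0,1]$ in which every output satisfies $L[r_N]>RL^*$.*

Part 1 contains Tokarski's optimality theorem as the case $\rho(1,1)=1$, and it allows discrete allocations. Part 2 says that his theorem extends to no larger class in this family. From (3), $\rho(\alpha,1)\sim\ln\alpha$ and $\rho(1,\beta)\sim\sqrt{\beta/2}$ for large arguments. Some values are:

| $\kappa$ | $\rho(\kappa,1)$ | $\rho(1,\kappa)$ | $\sqrt\kappa$ |
|---|---|---|---|
| 2 | 1.28 | 1.30 | 1.41 |
| 10 | 2.10 | 2.55 | 3.16 |
| 100 | 3.63 | 7.40 | 10 |

Reversing the order of both types and allocations exchanges $\alpha$ and $\beta$. Running the algorithm from the highest type down therefore guarantees $\rho(\beta,\alpha)$. When concavity fails on only one side of the peak, one of the two directions has a logarithmic guarantee.

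**Proof of Theorem 1, part 1.** The proof tracks a potential built from the one-sided maximal function of Hardy and Littlewood (1930). It rests on two lemmas. The first is a discrete form of the familiar fact that a cumulative hazard, evaluated at the failure time, is exponentially distributed. The constants $c(t)$ enter because they are the expectiles of that distribution, in the sense of Newey and Powell (1987).

Consider cells $1,\dots,m$ with lengths $d_i>0$, and write $d[j,k]=d_j+\dots+d_k$. A family of windows $\{j,\dots,k(j)\}$, one for each cell $j$, is *nested* if $j<j'\le k(j)$ implies $k(j')\le k(j)$. Its *weights* are
$$W_i=\sum_{j:\ j\le i\le k(j)}\frac{d_j}{d[j,k(j)]}.$$

**Lemma 2.** *Let $W$ be the weights of a nested family. Suppose $p,q\ge0$ satisfy $p_{i'}\le\alpha p_i$ and $q_i\le\beta q_{i'}$ whenever $i<i'$. Then*
$$\sum_id_iW_ip_i\le\bar c\sum_id_ip_i,\qquad\sum_id_iW_iq_i\ge\underline c\sum_id_iq_i .$$

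*Proof.* I first show that every nested family of total length $d=d[1,m]$ satisfies
$$\sum_id_iW_i=d,\qquad\sum_id_i(W_i-\tau)^+\le de^{-\tau}\quad\text{for all }\tau\in\mathbb R.\tag{4}$$
The equality follows by exchanging sums. For the inequality, use induction on $m$, the case of no cells being trivial.

If $k(1)<m$, the cells up to $k(1)$ and the remaining cells carry separate nested families, and I add their inequalities. If $k(1)=m$, put $s=d_1/d$. Then $W_1=s$ and $W_i=s+W_i'$ for $i\ge2$, where $W'$ comes from the windows starting at $2,\dots,m$. For $\tau\le s$, the sum equals $d(1-\tau)\le de^{-\tau}$. For $\tau>s$, the inductive hypothesis bounds it by $(1-s)de^{s-\tau}\le de^{-\tau}$. This proves (4).

Now let $\bar p_i=\max_{i'\ge i}p_{i'}$. This sequence is non-increasing and $\bar p_i/\alpha\le p_i\le\bar p_i$. Hence $p_i(W_i-\bar c)\le\bar p_i\,\chi(W_i)$, where
$$\chi(W)=\frac{W-\bar c}{\alpha}+\Big(1-\frac1\alpha\Big)(W-\bar c)^+$$
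is increasing. Fix $i^*$, keep the cells up to $i^*$, and cut their windows off at $i^*$. The family stays nested and its weights weakly rise. By (4) and (3),
$$\sum_{i\le i^*}d_i\chi(W_i)\le\frac{d[1,i^*]}{\alpha}\big[1-\bar c+(\alpha-1)e^{-\bar c}\big]=0 .$$
Since $\bar p$ is a non-negative combination of indicators of sets $\{i\le i^*\}$, we get $\sum_id_i\bar p_i\chi(W_i)\le0$. This is the first claim.

For the second, let $\bar q_i=\max_{i'\le i}q_{i'}$. This sequence is non-decreasing and $\bar q_i/\beta\le q_i\le\bar q_i$. Hence $q_i(\underline c-W_i)\le\bar q_i\,\xi(W_i)$, where
$$\xi(W)=\underline c-W+\Big(1-\frac1\beta\Big)(W-\underline c)^+$$
is decreasing. Keeping only the cells and windows that start at $i^*$ or later preserves nestedness and weakly lowers the weights. So
$$\sum_{i\ge i^*}d_i\xi(W_i)\le d[i^*,m]\big[\underline c-1+(1-1/\beta)e^{-\underline c}\big]=0 .$$
Since $\bar q$ is a non-negative combination of indicators of sets $\{i\ge i^*\}$, the second claim follows. ∎

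Let $v_1,\dots,v_N$ be the algorithm's levels, and let $w_1\le\dots\le w_N$ attain (1). These points, together with $l$ and $h$, form a finite grid $y_0<y_1<\cdots$ in $\mathcal X$. Cell $i$ is $[y_{i-1},y_i]$ and has length $d_i$. For a function $f$ and grid points $w\le z$, define
$$S_w^z(f)=\sum_{j:\ w<y_j\le z}d_j\ \max_{k:\ y_j\le y_k\le z}\ \frac{f(y_{j-1})-f(y_k)}{y_k-y_{j-1}} .$$
Each cell contributes its length times the steepest rate of descent along a chord that starts at its left endpoint.

**Lemma 3.** *For every $f$, every $n$, and all grid points $w\le z$,*
$$S_w^z(f+A_n+B_n)\le S_w^z(f)+\bar c\,[A_n(w)-A_n(z)]-\underline c\,[B_n(z)-B_n(w)].$$

*Proof.* Consider only the cells between $w$ and $z$, and write $Df_i=(f(y_{i-1})-f(y_i))/d_i$. The ratio in the definition of $S_w^z(f)$ is the length-weighted average of $Df$ over cells $j,\dots,k$. Put $g=f+A_n+B_n$, and let $k(j)$ be the largest $k$ that maximizes this average for $g$.

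These windows are nested. To see this, let $\mu$ be the average of $Dg$ over $j,\dots,k(j)$, and let $j<j'\le k(j)$. The average over $j,\dots,j'-1$ is at most $\mu$, so the average over $j',\dots,k(j)$ is at least $\mu$. For $k>k(j)$, the average over $k(j)+1,\dots,k$ is below $\mu$. Extending the window of $j'$ past $k(j)$ thus strictly lowers its average.

With the weights of this family,
$$S_w^z(g)=\sum_id_iW_iDg_i,\qquad S_w^z(f)\ge\sum_id_iW_iDf_i .$$
It remains to apply Lemma 2 to $p=DA_n$ and $q=-DB_n$, so I check its hypotheses.

Fix $\theta$ and cells $[a,b]$ and $[a',b']$ with $b\le a'$. If $a'\ge x_R(\theta)$, then $\Delta^-(\cdot,\theta)$ is constant on $[a',b']$. Otherwise its rate of descent there is at most $s_\theta[a',\min\{b',x_R(\theta)\}]\le\alpha s_\theta[a,b]$, which is $\alpha$ times its rate of descent on $[a,b]$. Integrating over $\Theta_n$ gives the condition on $p$. The condition on $q$ follows in the same way from the second half of Definition 1. ∎

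Define the potential $\Phi_n(w)=S_w^h(C_n)$. Since $C_n$ is minimized at $h$, each of its summands is non-negative. Thus $\Phi_n$ is non-negative and non-increasing. Taking $k=j$ in each summand also gives
$$\Phi_n(w)\ge C_n(w)-C_n(h).\tag{5}$$

For each step, set $z_n=\max\{v_n,w_n\}$ and define the non-negative numbers
$$a_n=A_n(w_n)-A_n(z_n),\qquad b_n=B_n(z_n)-B_n(w_n),\qquad t_n=C_{n-1}(z_n)-C_{n-1}(h).$$

I claim that $\Phi_n(w_n)=S_{w_n}^{z_n}(U_n)$. If $v_n\le w_n$, both sides vanish. Otherwise $z_n=v_n$, and $C_n$ equals $U_n$ up to $v_n$ and stays at its minimum afterward. Cells above $v_n$ contribute zero. For a cell below $v_n$, a chord ending beyond $v_n$ has the same non-negative drop as the shorter chord ending at $v_n$, so it can be ignored. This proves the claim.

Next, restricting the chords and using (5) gives
$$S_{w_n}^{z_n}(C_{n-1})\le\Phi_{n-1}(w_n)-\Phi_{n-1}(z_n)\le\Phi_{n-1}(w_{n-1})-t_n,$$
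where $w_0=l$. Lemma 3 now yields
$$\Phi_n(w_n)\le\Phi_{n-1}(w_{n-1})-t_n+\bar c\,a_n-\underline c\,b_n .$$
Sum over $n$, and use $\Phi_0=0$, $\Phi_N\ge0$ and $\underline c\le1$. With $\rho=\rho(\alpha,\beta)$, the result is
$$\sum_n(b_n+t_n)\le\rho\sum_na_n.\tag{6}$$

Finally, $v_n$ minimizes $U_n$, so
$$C_n(h)\le U_n(z_n)=C_{n-1}(h)+A_n(w_n)+B_n(w_n)+b_n+t_n-a_n .$$
Summing and applying (6) gives $L[r_N]\le L^*+(\rho-1)\sum_na_n$. Since $\sum_na_n\le\sum_nA_n(w_n)\le L^*$, part 1 follows. ∎

**Proof of Theorem 1, part 2.** The example alternates types who should get the top allocation with types who should get less. Their losses are arranged so that truncating never pays at any single step, although a gradually rising rule is much better than giving everyone the top allocation.

*Construction.* Fix $\gamma\in(0,1)$ and an integer $M\ge1$. For $s\ge0$, define
$$\varphi_t(s)=s+(t-1)\min\{s,e^{-c(t)}\},\qquad\lambda=\frac{\sum_{j\ge0}\varphi_{1/\beta}(\gamma^j)}{\sum_{j\ge0}\varphi_\alpha(\gamma^j)} .$$
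Put
$$y_n=1-\gamma^n,\qquad s_n(x)=\frac{1-x}{\gamma^{n-1}},\qquad K_0=1+\frac{\lambda\alpha}{1-\gamma},\qquad K=M\gamma^{-M}.$$

Divide the types into $2M+1$ equal blocks. An initial block comes first, followed by high block 1, low block 1, and so on up to low block $M$. Types within a block are identical, and $J$ is $-(2M+1)$ times the following block loss:

| Block | Loss from allocation $x$ | $x_R$ |
|---|---|---|
| initial | $K_0(1-x)$ | $1$ |
| high $n$ | $\lambda\varphi_\alpha(s_n(x))$ | $1$ |
| low $n$ | $K(y_n-x)$ for $x\le y_n$, and $\varphi_{1/\beta}(\gamma)-\varphi_{1/\beta}(s_n(x))$ for $x\ge y_n$ | $y_n$ |

As $x$ rises, the slope of a high block's virtual value increases once, by the factor $\alpha$. Above its peak, the absolute slope for a low block decreases at most once, by the factor $\beta$. So $J$ is continuous and $(\alpha,\beta)$-concave. The argument below applies to any division into monotonic pieces at block boundaries, including the division at Tokarski's critical points.

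*A key inequality.* Let $\psi=\lambda\varphi_\alpha-\varphi_{1/\beta}$ and $\Psi(s)=\sum_{j\ge0}\psi(\gamma^js)$. Since $\varphi_\alpha$ is concave and $\varphi_{1/\beta}$ is convex, $\Psi$ is concave. The choice of $\lambda$ gives $\Psi(0)=\Psi(1)=0$, so $\Psi\ge0$ on $[0,1]$. Also $\Psi(s)\le\lambda\alpha s/(1-\gamma)$. For $v\in[y_{n-1},1)$ we have $s_n(v)\le1$, and therefore
$$K_0(1-v)+\sum_{i=1}^n\psi(s_i(v))=K_0(1-v)+\Psi(s_n(v))-\Psi(\gamma(1-v))>0.\tag{7}$$

*The algorithm gives everyone allocation 1.* Suppose this is true of the pieces processed before the current step. If no low block has been reached, the constant rule 1 is the unique best rule. Otherwise, let $n$ index the last low block in the current or an earlier piece. A level $v$ assigns $v$ to every block before it. Low block $n$ receives $v$ or $\max\{v,y_n\}$, and high block $n+1$, if reached, receives $v$ or 1.

Compare $v\in[y_{n-1},1)$ with the level 1. The initial block loses an extra $K_0(1-v)$, and each high block $i\le n$ loses an extra $\lambda\varphi_\alpha(s_i(v))$. Each low block $i\le n$ saves at most $\varphi_{1/\beta}(s_i(v))$, and high block $n+1$ saves nothing. By (7), $v$ is strictly worse than 1.

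Lowering $v$ below $y_{n-1}$ raises the loss of low block $n-1$ at rate $K$. It reduces the other losses at a total rate of at most $\sum_{i\le M}\gamma^{1-i}\le K$. So these levels are strictly worse too, and the algorithm keeps the constant rule 1.

*The ratio.* The algorithm's loss is $M\varphi_{1/\beta}(\gamma)$. Consider instead the non-decreasing rule that gives 0 to the initial block and $y_n$ to both blocks with index $n$. Its loss is $K_0+M\lambda\varphi_\alpha(\gamma)$. As $M\to\infty$, the ratio of the two losses tends to
$$\frac{\varphi_{1/\beta}(\gamma)}{\lambda\,\varphi_\alpha(\gamma)}.\tag{8}$$
By (3), $\varphi_t(1)=c(t)$ and
$$\int_0^\infty\varphi_t(e^{-z})\,dz=1+(t-1)(1+c(t))e^{-c(t)}=c(t)^2 .$$
After multiplication by $\ln(1/\gamma)$, the two sums defining $\lambda$ are Riemann sums for these integrals. Hence $\lambda\to\underline c^2/\bar c^2$ as $\gamma\to1$, and (8) tends to $\bar c/\underline c$. ∎

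The guarantee has to be stated for losses. Even with the normalization $J(0,\theta)=0$, the algorithm secures no positive fraction of $\max F$ when $(\alpha,\beta)\neq(1,1)$. To see this, take piecewise linear bumps $g_1,\dots,g_M\ge0$ on $[0,1]$ with disjoint supports, all vanishing at 0. Let $g_1$ have height 2 at $x=1$, and let the others have height 1 at successively higher points.

Form $M$ pairs of blocks whose total virtual values are $Kx+g_n(x)$ and $-Kx$, moving $g_n$ to the second block if $\alpha=1$. For large $K$, this problem is $(\alpha,\beta)$-concave. Every partial sum $g_1+\dots+g_n$ is uniquely maximized at 1, so the algorithm gives everyone 1 and earns 2. Giving 0 to the first pair and the top of its own bump to every other pair earns $M-1$.

## 4 Comparison with concavification

Let $\mathcal X=[0,1]$. A **concavification** assigns to each continuous $(\alpha,\beta)$-concave function $f$ of the allocation a continuous concave function $\hat f$, with $\hat f=f$ whenever $f$ is concave. The concave envelope is one example.

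Applying a concavification to each $J(\cdot,\theta)$ produces a surrogate problem. I say it *guarantees $R$* if, in every $(\alpha,\beta)$-concave problem satisfying Assumptions 1 and 2, some solution of the surrogate problem has true loss at most $RL^*$.

**Theorem 2.** *If a concavification guarantees $R$, then $R\ge\sqrt{\alpha\beta}$. Moreover, $\sqrt{\alpha\beta}>\rho(\alpha,\beta)$ unless $\alpha=\beta=1$.*

In the worst case, then, solving a concave approximation exactly is inferior to running Algorithm 1 on the original virtual values. When $\beta=1$, the comparison is between $\sqrt\alpha$ and roughly $\ln\alpha$. The lower bound needs only problems with two blocks of identical types.

**Proof of Theorem 2.** By (3), $t-c^2=(c-1)(e^c-1-c)$ at $c=c(t)$, and this has the sign of $t-1$. So $\bar c\le\sqrt\alpha$ and $\underline c\ge1/\sqrt\beta$, each strictly unless its parameter is 1. This proves the second claim. The first uses the following lemma.

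**Lemma 4.** *Let the lower block of types have mass $m$ and concave virtual value $f$. Let the upper block have mass $\mu m$ and concave virtual value $g$. If $g$ and $f+\mu g$ are strictly decreasing on $[z,1]$, then every solution is at most $z$ almost everywhere.*

*Proof.* Fix a non-decreasing rule $x$, and let $\zeta\le\zeta'$ be the averages of $\max\{x,z\}$ on the two blocks. By Jensen's inequality, the value of $x$ minus that of $\min\{x,z\}$ is at most
$$m\big[(f+\mu g)(\zeta)-(f+\mu g)(z)\big]+\mu m\big[g(\zeta')-g(\zeta)\big].$$
This is negative unless $\zeta'=z$. ∎

Fix $\varepsilon\in(0,1/2)$. For $i\ge1$, set
$$z_i=\tfrac12-(-\varepsilon)^i,\qquad\delta_i=|z_i-z_{i+1}|,$$
so that $\delta_{i+1}=\varepsilon\delta_i$. Let $\kappa_i=\alpha$ for odd $i$ and $\kappa_i=\beta$ for even $i$. Let $f_i$ be continuous with its peak at $z_i$, absolute slope $\kappa_i$ between $z_i$ and $z_{i+1}$, and absolute slope 1 elsewhere. Each $f_i$ is $(\alpha,\beta)$-concave.

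Choose a supergradient of $\hat f_i$ at $z_{i+1}$, and denote it by $\sigma_i$ for odd $i$ and by $-\sigma_i$ for even $i$. I derive two inequalities for odd $i$, for which $z_{i+1}<z_{i+2}<z_i$. For even $i$, the same arguments apply with the order of types and allocations reversed.

First, give the lower block $f_i$ and the upper block $-|x-z_{i+1}|$, with mass ratio $\mu>\max\{\sigma_i,0\}$. The concavification leaves the upper block unchanged. By Lemma 4, every surrogate solution is at most $z_{i+1}$, so it loses at least $m\kappa_i\delta_i$. The constant rule $z_i$ loses $\mu m\delta_i$. Thus $\kappa_i\le R\mu$ for all such $\mu$, which implies
$$\sigma_i\ge1/R>0.\tag{9}$$

Second, give the lower block $f_i$ and the upper block $f_{i+1}$, with $\mu>\sigma_i/\sigma_{i+1}$. Above $z_{i+2}$, the slopes of $\hat f_i$ are at most $\sigma_i$, and those of $\hat f_{i+1}$ are at most $-\sigma_{i+1}$. Every surrogate solution is therefore at most $z_{i+2}$ and loses at least $m\kappa_i(1-\varepsilon)\delta_i$. The constant rule $z_i$ loses at most $\mu m(1+\alpha\beta\varepsilon)\delta_i$. Letting $\mu\downarrow\sigma_i/\sigma_{i+1}$ gives
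$$\sigma_{i+1}\le\frac{R_\varepsilon}{\kappa_i}\,\sigma_i,\qquad\text{where }R_\varepsilon=R\,\frac{1+\alpha\beta\varepsilon}{1-\varepsilon}.\tag{10}$$

Applying (10) twice yields $\sigma_{i+2}\le R_\varepsilon^2\sigma_i/(\alpha\beta)$ for every $i$. This contradicts (9) unless $R_\varepsilon^2\ge\alpha\beta$. Let $\varepsilon\to0$. ∎

## 5 Unrestricted quasi-concave virtual values

I now drop the bounds on slopes and ask whether a better choice of levels can rescue truncation. A **one-pass rule** chooses each $v_n$ deterministically, using only the pieces $I_1,\dots,I_n$ and the values of $J$ and $x_R$ on them. Algorithm 1 is such a rule once ties are broken in a fixed way. So is the following, where $u_n^{n-1}=h$.

**Algorithm 2.** *For $n=1,\dots,N$, choose $v_n$ to solve*
$$\sum_{j\le n}\Big[A_j\big(\min\{v,u_j^{n-1}\}\big)-A_j\big(u_j^{n-1}\big)\Big]=B_n(v).\tag{11}$$

The left side is the additional shortfall caused by the step, and the right side is the excess on the new piece. The first is non-increasing and vanishes at $h$, while the second is non-decreasing and vanishes at $l$. When $\mathcal X$ is an interval, a solution therefore exists and can be found by bisection.

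**Theorem 3.** *Consider problems with $\mathcal X=[0,1]$ that satisfy Assumptions 1 and 2.*

1. *With $N$ pieces, Algorithm 1 loses at most $NL^*$. For each $N\ge2$, no smaller factor is valid.*
2. *Algorithm 2 loses at most $2L^*$.*
3. *No one-pass rule guarantees a factor below 2 on all these problems.*

Algorithm 2 applies the equal-cost principle that Koufogiannakis and Young (2013) use for covering problems, and part 2 adapts their charging argument. Part 3 embeds the rent-or-buy lower bound of Karlin, Manasse, Rudolph and Sleator (1988) in the truncation problem.

**Proof of Theorem 3.** Let $w$ attain (1). I prove the two upper bounds first.

*Upper bound for Algorithm 1.* For $j<n$, capping the level $u_j^{n-1}$ at $w_n$ does not raise $B_j$. It raises $A_j$ by at most $A_j(w_n)\le A_j(w_j)$. Hence
$$C_n(h)\le U_n(w_n)\le C_{n-1}(h)+\sum_{j\le n}A_j(w_j)+B_n(w_n)\le C_{n-1}(h)+L^* .$$
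Summing over $n$ gives the bound.

*Upper bound for Algorithm 2.* Let $e_n$ be the common value in (11). By Lemma 1, the final shortfall equals $\sum_ne_n$ and the final excess is at most $\sum_ne_n$. It suffices to show that $\sum_ne_n\le L^*$.

A step with $v_n\le w_n$ has $e_n\le B_n(w_n)$. For the other steps, write $e_n=\sum_{j\le n}[A_j(u_j^n)-A_j(u_j^{n-1})]$ and fix $j$. The sequence $A_j(u_j^n)$, for $n\ge j-1$, starts at zero and is non-decreasing. If it rises at a step with $v_n>w_n$, then $u_j^n=v_n>w_n\ge w_j$, so its new value is at most $A_j(w_j)$. Its increments over all such steps thus total at most $A_j(w_j)$. Adding over $j$ proves part 2.

*A family of examples.* Fix a small $\eta>0$. A *spike* with target $y$ and weight $\omega$ is an interval of types $E$ on which $x_R$ falls linearly from $y$ to $y-\eta^2$ and
$$J(x,\theta)=-\frac{\omega}{|E|}\min\Big\{1,\frac{|x-x_R(\theta)|}{\eta}\Big\}.$$
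A spike loses at most $\eta\omega$ if it receives its target. It loses $\omega$ if its allocation is at least $2\eta$ from its target.

Spike 0 has target 1. It is followed by spikes $1,2,\dots$ with increasing targets in $(0,1/2)$. Take $\eta$ small enough that the targets are more than $4\eta$ from one another and from 0. Spikes 0 and 1 form the first piece, and each later spike is a piece of its own. All pieces are decreasing, and $x_R$ jumps up between them.

Call a level *high* if it exceeds $1-2\eta$. Suppose $v_n$ is the first level that is not high. From then on, spikes $0,\dots,n$ share a single allocation that is not high. So spike 0 loses its full weight, as do all but at most one of spikes $1,\dots,n$.

*Lower bound for Algorithm 1.* Give weight $1+\delta$ to spike 0, weight 1 to spikes $1,\dots,N-1$, and weight 2 to spike $N$. Choose $\eta$ so that $\eta(1+\delta)<\delta$.

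By induction, for $n<N$ the level $v_n$ is high and $r_n$ loses at most $n+\eta(1+\delta)$. Indeed, the level 1 achieves this bound, while any level that is not high loses at least $n+\delta$. At the last step, a high level loses at least $N+1$, and any other level loses at least $N+\delta$.

Sacrificing spike 0 and giving every other spike its target shows that $L^*\le1+\delta+\eta(N+1)$. Letting $\eta$ and then $\delta$ tend to zero completes part 1.

*Lower bound for one-pass rules.* Fix an integer $k\ge2$. For $1\le t\le2k$, let problem $P_t$ begin with spikes $0,\dots,t$, each of length $1/(2k+2)$. Spike 0 has weight $k$ and the others have weight 1. The remaining types form a final spike with target 1 and weight 1. The planner can sacrifice either spike 0 or spikes $1,\dots,t$, so
$$L^*\le\min\{k,t\}+\eta(3k+1).$$
A one-pass rule chooses the same levels $v_1,\dots,v_t$ in $P_t$ as in $P_{2k}$.

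If some level among $v_1,\dots,v_{2k}$ is not high in $P_{2k}$, let $v_t$ be the first. The rule then loses at least $k+t-1$ in $P_t$. Otherwise set $t=2k$. In that case each of spikes $1,\dots,2k$ ends with a high allocation or with $v_{2k+1}$, and the rule loses at least $2k-1$.

In both cases the loss is at least $(2-1/k)\min\{k,t\}$. Taking $k$ large and then $\eta$ small proves part 3. ∎
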